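# Wigner–Dyson Statistics up to the Thouless Energy in Gaussian Band Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The levels of a disordered metal are expected to obey Wigner–Dyson statistics over about $g$ level spacings and no further, $g$ being the dimensionless conductance. We prove this in total variation for real and complex Gaussian block band matrices on a ring, of size $N$ and band width $W\ge N^{1/2+\delta}$. Put $g=W^2/N$. The joint law of $n$ consecutive unfolded bulk spacings is asymptotically equal to that of the GOE or GUE if $n\le N^{-\epsilon}g$, and asymptotically singular to it if $n\ge N^{\epsilon}g$. The first statement follows from a criterion for centred Gaussian ensembles with $\mathbb EH^2=1$ and simple spectrum, whose entries may vanish or be correlated. The criterion assumes a local semicircle law and a bound of order $1/g$ on the fluctuations of eigenvector overlaps. It is proved by comparing an exact equation for the eigenvalues with the ground state of the Calogero–Sutherland Hamiltonian. For band matrices the assumptions follow from the local laws of Erdős and Riabov.

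---

Dyson's Brownian motion of eigenvalues [1] is equivalent to the imaginary-time dynamics of particles with an inverse-square interaction. For $L$ particles on a circle the Hamiltonian is that of Calogero and Sutherland (CS) [2],

$$\hat H=-\sum_i\frac{\partial^2}{\partial\theta_i^2}+\frac{\beta(\beta-2)}{16}\sum_{i\ne j}\operatorname{cosec}^2\frac{\theta_i-\theta_j}{2}-\frac{\beta^2}{48}L(L^2-1).\tag{1}$$

Shukla [3] proposed that this structure also governs Gaussian ensembles without unitary invariance, band matrices among them, with one parameter measuring the distance from Wigner–Dyson statistics. Her evolution equation follows the curves in parameter space along which an invariant Gaussian matrix is added. An ensemble with vanishing variances lies at the start of such a curve, so the equation does not determine its statistics. This leaves open how much of the spectrum of a band matrix is described by (1).

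Physics predicts the answer. Wigner–Dyson statistics should hold below the Thouless energy [4,5] and fail above it [6,7]. For a one-dimensional band matrix this energy contains about $g=W^2/N$ levels, which is the scaling parameter of Fyodorov and Mirlin [8].

The rigorous universality results concern a bounded number of levels. Yau and Yin [9] and Erdős and Riabov [10] proved convergence of the local correlation functions for $W\ge N^{1/2+\delta}$. Ghosal and Remy [11] constructed the limit at $W^2\asymp N$, and Fan and Zou [12] proved Poisson statistics in the localized regime. On much larger energy scales, Erdős and Knowles [13] proved the Altshuler–Shklovskii formulas for smooth linear statistics.

In this paper we locate the threshold, up to factors $N^{\epsilon}$, for the Gaussian block model of [9] and its real analogue, throughout the range $W\ge N^{1/2+\delta}$. Below the threshold no test on consecutive bulk spacings can tell the band matrix from the invariant ensemble. This covers the smallest and largest spacing, long-range sums of spacings, and events involving arbitrarily fine scales. Above the threshold one explicit test succeeds with probability tending to one.

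Several ingredients have a history. The eigenvalue equation with eigenvector-dependent coefficients is the stationary form of the level dynamics of Chalker, Lerner and Smith [14]. Quantum unique ergodicity was used to prove universality for band matrices in [15,16]. We use Stein's method in its generator form [17], with a semigroup Hessian bound in the spirit of [18]. Our estimates on the linearized Dyson flow adapt the Nash argument of [19], the coupling of [20] and the observable of [21]. The new step is to wrap a window of levels on a circle and solve the Stein equation of (1) for an arbitrary bounded function of the spacings in the window's central part. The solution has a Hessian bound that tolerates errors of size $1/g$ in windows of nearly $g$ levels, and its gradient is small where the window was cut.

Section I derives the eigenvalue equation and states the general criterion. Section II proves the criterion by means of the CS Hamiltonian. Section III treats band matrices on both sides of the threshold, and Section IV concludes. The longer proofs are in the appendices.

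## I. EIGENVALUE EQUATION FOR GENERALIZED GAUSSIAN ENSEMBLES

### A. The Exact Equation

Let $H$ be an $N\times N$ real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrix with centred, jointly Gaussian entries. We assume that $\mathbb EH^2=1$ and that the spectrum is almost surely simple. The eigenvalues are $\lambda_1<\dots<\lambda_N$, with normalized eigenvectors $\psi_i$. The GOE and GUE are normalized by the same condition $\mathbb EH^2=1$.

Let $\rho(\lambda)=\frac1{2\pi}\sqrt{(4-\lambda^2)_+}$ and $m(z)=\int\rho(\lambda)(\lambda-z)^{-1}d\lambda$, so that $m^2+zm+1=0$. The unfolded levels are $x_i=x(\lambda_i)$, where $x(\lambda)=N\int_{-\infty}^\lambda\rho$. We study the vector of spacings $\mathbf s=(x_{k+j}-x_{k+j-1})_{j=1}^n$ through

$$\mathrm{TV}(k,n)=\sup_{B\subset\mathbb R^n\ \text{Borel}}\big|\mathbb P_H(\mathbf s\in B)-\mathbb P_{\rm GOE/GUE}(\mathbf s\in B)\big|.\tag{2}$$

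Throughout, $\alpha>0$ is fixed and $\alpha N\le k<k+n\le(1-\alpha)N$.

Let $\tilde H$ be an independent copy of $H$, with expectation $\tilde{\mathbb E}$. For a bounded Lipschitz matrix function $X$, Gaussian integration by parts gives

$$\mathbb E\operatorname{tr}HX(H)=\mathbb E\,\tilde{\mathbb E}\operatorname{tr}\tilde H\,\partial_{\tilde H}X(H).\tag{3}$$

Put $V_{ij}=\langle\psi_i,\tilde H\psi_j\rangle$ and

$$\Gamma_{ij}=\tilde{\mathbb E}\,V_{ii}V_{jj},\qquad C_{ij}=\tilde{\mathbb E}\,|V_{ij}|^2,\qquad f_i=2\sum_{j\ne i}\frac{C_{ij}}{\lambda_i-\lambda_j}-\lambda_i.\tag{4}$$

Then $\sum_jC_{ij}=1$ and $|\Gamma_{ij}|\le1$. If $X=\sum_iF_i\psi_i\psi_i^*$ is bounded and Lipschitz, first-order perturbation theory turns (3) into

$$\mathbb E\sum_i\Big[\tilde{\mathbb E}\big(V_{ii}\,\partial_{\tilde H}F_i\big)+f_iF_i\Big]=0.\tag{5}$$

When $F_i$ depends only on the eigenvalues, the first term is $\sum_j\Gamma_{ij}\,\partial F_i/\partial\lambda_j$. For an invariant ensemble $\Gamma$ and $C$ are constant, and (5) is Dyson's equilibrium equation. In general they depend on the eigenvectors.

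### B. The Conductance Parameter

An event is *overwhelming* if its probability exceeds $1-N^{-D}$ for every $D$ and all large $N$. We write $X\prec Y$ if, for every $\xi>0$, the bound $|X|\le N^\xi Y$ holds on an overwhelming event, simultaneously for all indices and spectral parameters involved.

**Definition.** The ensemble has *conductance at least $g$* if the following holds for every $\kappa>0$. For $|\lambda_i|,|\lambda_j|\le2-\kappa$,

$$N\Gamma_{ij}-\tfrac2\beta\delta_{ij}\prec\frac1g,\qquad NC_{ij}-1\prec\frac1g\quad(i\ne j\text{ in the second bound}),\tag{6}$$

and for such $i$ and $z=E+\mathrm i\eta$ with $|E|\le2-\kappa$, $0<\eta\le1$,

$$\Big|\frac1N\sum_l\frac1{\lambda_l-z}-m(z)\Big|+\Big|\sum_l\frac{C_{il}}{\lambda_l-z}-m(z)\Big|\prec\frac1{N\eta}+\frac1g.\tag{7}$$

It suffices to check (7) for $\eta\ge\eta_0=N^{-1+\xi}$, for every $\xi>0$. Indeed, for $\eta<\eta_0$ any Stieltjes transform $s$ satisfies $|s(E+\mathrm i\eta)-s(E+\mathrm i\eta_0)|\le(\eta_0/\eta)\operatorname{Im}s(E+\mathrm i\eta_0)$. By the local semicircle law [22], the GOE and GUE have conductance at least $N$.

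**Theorem 1.** *Fix $\delta,\epsilon>0$. Let $H$ be an ensemble as in Section I A, with conductance at least $g$, where $N^\delta\le g\le N$. Then for large $N$, uniformly in $k$ and $n$,*

$$\mathrm{TV}(k,n)\le N^{\epsilon}(n/g)^{1/144}.\tag{8}$$

### C. Rigidity, Repulsion and Smoothness

In the proofs, $\xi>0$ is fixed and small in terms of $\delta$ and $\epsilon$, and $\varphi=N^\xi$. The notation $X\lesssim Y$ means $|X|\le\varphi^CY$ for large $N$, with an absolute exponent $C$. It absorbs constants and logarithms. An index is *central* if it lies in $[\alpha N/2,(1-\alpha/2)N]$.

**Lemma 1** (Appendix A). *There are $\kappa>0$ and an overwhelming event $\Omega$ on which (6) and (7) hold with a factor $\varphi$, and on which the following holds for central $i,j$. First, $|\lambda_i|\le2-2\kappa$, and*

$$|x_i-x_j-(i-j)|\le\varphi\quad\text{if }|i-j|\le g,\tag{9}$$

$$\sum_l\frac{C_{il}+1/N}{|\lambda_i-\lambda_l|+1/N}\lesssim1.\tag{10}$$

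*Second, let $R\le1$. Let $\chi$ equal $1$ for $|\lambda-\lambda_i|\le cR$, be supported in $\{|\lambda-\lambda_i|\le CR\}\cap[-2+\kappa,2-\kappa]$, and satisfy $\chi^{(l)}=O(R^{-l})$. Let $p$ be holomorphic for $|w-\lambda_i|>cR/2$ and vanish at infinity. If $\nu$ is $N^{-1}\sum_l\delta_{\lambda_l}$ or $\sum_lC_{il}\delta_{\lambda_l}$, then*

$$\int(1-\chi)\,p\;d(\nu-\rho)\lesssim\Big(\frac1N+\frac Rg\Big)\sup_{|w-\lambda_i|\ge cR}|p(w)|.\tag{11}$$

In proving Theorem 1 we may assume $n\le N^{-\epsilon}g$. Let $L=2K+1$ be an odd integer nearest to $\sqrt{ng}$, so that $N^{\delta/2}/2\le L\le2N^{-\epsilon/2}g$. Shift the labels so that $k$ becomes $0$, and call $\Lambda=\{-K,\dots,K\}$ the window. Put $u_j=N(\lambda_{j+1}-\lambda_j)$ and $\tau=N^{-10}$.

**Lemma 2** (Appendix B). *For $|j|\le K+1$,*

$$\mathbb E\,(u_j+\tau)^{-3/2}\lesssim1.\tag{12}$$

We use a smooth cutoff $\zeta=\zeta_1\zeta_2$, a function of the eigenvalues with values in $[0,1]$ and polynomially bounded gradient.

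- The factor $\zeta_1$ equals $1$ when the levels of $\Lambda$ satisfy $|\lambda_i|\le2-2\kappa$ and (9). It vanishes unless they satisfy $|\lambda_i|\le2-\kappa$ and (9) with $2\varphi$ in place of $\varphi$.
- The factor $\zeta_2$ is $\prod_{j=-K-1}^K\zeta_0(u_j/\tau)$, where $\zeta_0=0$ on $[0,1]$ and $\zeta_0=1$ on $[2,\infty)$.

By (12), $\mathbb P(\min_ju_j\le2\tau)\lesssim L\tau^{3/2}$, the minimum being over the same range of $j$.

**Lemma 3** (Appendix C). *There is an absolute constant $A_0$ such that, for every Borel set $B$, the convolution $\Psi$ of $1_B$ with a centred Gaussian of covariance $N^{-2A_0}I$ satisfies $|\mathbb P(\mathbf s\in B)-\mathbb E\Psi(\mathbf s)|\le1/N$.*

## II. CONNECTION TO THE CALOGERO–SUTHERLAND HAMILTONIAN

### A. Inverting the Hamiltonian

On the convex set $\{\theta_{-K}<\dots<\theta_K<\theta_{-K}+2\pi\}$ consider

$$\mathcal L=\frac2{\beta L}\sum_i\partial_i^2+\frac1L\sum_{i\ne j}\cot\frac{\theta_i-\theta_j}2\,\partial_i.\tag{13}$$

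With $\Psi_0=\prod_{i<j}|\sin\frac{\theta_i-\theta_j}2|^{\beta/2}$, the operator $-\frac{\beta L}2\Psi_0\mathcal L\Psi_0^{-1}$ is (1). The ground state $\Psi_0^2$ is the circular orthogonal or unitary ensemble. For a function $\Phi$ of the differences $\theta_i-\theta_j$, let $\langle\Phi\rangle$ be its ground-state average.

Put $\gamma_j=2\pi j/L$. A configuration is *rigid* if $\max_j|\theta_j-\gamma_j|\le C\varphi/L$. Statements about rigid configurations hold for each fixed $C$.

**Proposition** (Appendix D). *Let $L^{-1/18}\le a\le10^{-4}$ and fix $A$. Let $\Phi:\mathbb R^L\to[0,1]$ be smooth, with $|\nabla\Phi|\le N^A$. Suppose it depends only on the differences of those $\theta_j$ with $|\gamma_j|\le a$. Then $U=\int_0^{T}e^{t\mathcal L}\Phi\,dt$, with $T=\log^2N$, is invariant under a common shift of the $\theta_j$ and satisfies*

$$\mathcal LU=\langle\Phi\rangle-\Phi+O(1/N),\qquad\sum_{i,j}|\partial_i\partial_jU|\lesssim L^2.\tag{14}$$

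*At rigid configurations,*

$$\partial_iU\lesssim\min\big(1,\;a^{1/4}/|\gamma_i|\big).\tag{15}$$

The roughness $N^A$ of $\Phi$ costs only a logarithm in these bounds. This is what makes total variation accessible.

### B. Wrapping the Window on a Circle

Put $L'=L+3\varphi$ and

$$\theta_j=\frac{2\pi x_j}{L'}\quad(j\in\Lambda),\qquad\omega(\lambda)=\frac{L'}{2\pi L\rho(\lambda)}.\tag{16}$$

On the support of $\zeta$, this configuration lies in the domain of (13) and is rigid after a common shift. There $\omega$ and $\omega'$ are bounded at the levels of $\Lambda$. Let $d_i=K+1-|i|$ be the distance from $i$ to the cut.

**Lemma 4** (Appendix E). *On $\Omega$, for $i\in\Lambda$,*

$$e_i:=\omega(\lambda_i)f_i-\frac1L\sum_{j\in\Lambda\setminus\{i\}}\cot\frac{\theta_i-\theta_j}2\;\lesssim\;\frac{1+u_{i-1}^{-1}+u_i^{-1}}{d_i}.\tag{17}$$

### C. Proof of Theorem 1

Take $\Psi$ from Lemma 3 and put

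$$\Phi(\theta)=\Psi\Big(\big(\tfrac{L'}{2\pi}(\theta_j-\theta_{j-1})\big)_{j=1}^n\Big),\qquad a=\max\big(2\pi n/L,\;L^{-1/18}\big).$$

At the configuration (16) we have $\Phi(\theta)=\Psi(\mathbf s)$. Apply (5) with $F_i=\zeta\,\omega(\lambda_i)\,\partial_iU(\theta)$ for $i\in\Lambda$, and $F_i=0$ otherwise. The cutoff makes $X$ Lipschitz and all terms polynomially bounded, so the complement of $\Omega$ is negligible.

On $\Omega$ the gradient of $\zeta_1$ vanishes. Derivatives of $\zeta_2$ contribute $\lesssim L^2N\tau^{-1}\cdot L\tau^{3/2}\le1/N$. Derivatives of $\omega$ contribute $\lesssim L/N$.

The terms with second derivatives of $U$ equal $\zeta$ times

$$\frac1L\sum_{i,j\in\Lambda}N\Gamma_{ij}\frac{\rho(\lambda_j)}{\rho(\lambda_i)}\,\partial_i\partial_jU .$$

By (6) and (14), this differs from $\frac2{\beta L}\sum_i\partial_i^2U$ by $\lesssim L/g$.

The terms $f_iF_i$ give $\zeta$ times the first-order part of $\mathcal LU$, plus $\zeta\sum_ie_i\partial_iU$. By (12), (15) and (17), the expectation of this error on $\Omega$ is

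$$\lesssim\sum_{i\in\Lambda}\frac1{d_i}\min\big(1,a^{1/4}/|\gamma_i|\big)\lesssim a^{1/4}.$$

Hence $\mathbb E[\zeta\,\mathcal LU]\lesssim L/g+a^{1/4}$. By (14) and Lemma 3,

$$\mathbb P(\mathbf s\in B)-\langle\Phi\rangle\lesssim L/g+a^{1/4}.\tag{18}$$

The GOE or GUE satisfies (18) with the same $\Phi$. Finally, $L/g$, $n/L$ and $1/L$ are all $O(\sqrt{n/g})$, so $a=O((n/g)^{1/36})$. Taking $\xi$ small proves (8). ∎

## III. APPLICATION TO RANDOM BAND MATRICES

### A. The Model and the Threshold

Divide the $N$ sites into $N/W\ge4$ blocks of size $W$, arranged on a ring. Write $b\sim c$ if the blocks $b,c$ are equal or adjacent. The entries are centred Gaussians, independent up to symmetry, with

$$\mathbb E|H_{xy}|^2=S_{xy}=\frac1{3W}\,1\{x\in b,\ y\in c\text{ for some }b\sim c\}.\tag{19}$$

For $\beta=2$, the real and imaginary parts of an off-diagonal entry are independent and have equal variance. We have $\mathbb EH^2=1$. The spectrum is almost surely simple, because the discriminant is a nonzero polynomial in the entries.

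**Theorem 2.** *Fix $\delta,\epsilon>0$. For the ensemble (19) with $\beta\in\{1,2\}$ and $W\ge N^{1/2+\delta}$, put $g=W^2/N$. Then for large $N$, uniformly in $\alpha N\le k<k+n\le(1-\alpha)N$,*

$$1-N^\epsilon(g/n)^{1/8}\;\le\;\mathrm{TV}(k,n)\;\le\;N^\epsilon(n/g)^{1/144}.\tag{20}$$

*In particular, for every fixed $\epsilon'>0$, $\mathrm{TV}\to0$ if $n\le N^{-\epsilon'}g$ and $\mathrm{TV}\to1$ if $n\ge N^{\epsilon'}g$.*

We use the local laws of Erdős and Riabov [10, Section 3], specialized to block projections. Their traceless law is proved in Sections 12 and 13.5 of [10], and the real case in Section 14.

Let $G(z)=(H-z)^{-1}$, let $P_b$ project on block $b$, and put $\mathring P_b=P_b-W/N$. Let $\mathsf S_{bc}=\frac13 1\{b\sim c\}$ and $\ell=\min(N,W/\sqrt\eta)$. Suppose $z,w$ have real parts in $[-2+\kappa,2-\kappa]$ and $|\operatorname{Im}z|\asymp|\operatorname{Im}w|\asymp\eta\in[N^{-1+\xi},1]$. Then

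$$G_{xx}(z)-m(z)\prec(\ell\eta)^{-1/2},\qquad W^{-1}\operatorname{tr}G(z)P_b-m(z)\prec(\ell\eta)^{-1},\tag{21}$$

$$\frac{\operatorname{tr}G(z)P_bG(w)P_c}{W^2}-\frac1W\Big(\frac{m(z)m(w)}{1-m(z)m(w)\mathsf S}\Big)_{bc}\prec(\ell\eta)^{-2},\tag{22}$$

$$\operatorname{tr}G(z)\mathring P_bG(w)\mathring P_b\prec\frac{W^2}{N\eta}\Big(\frac{N\sqrt\eta}W\Big)^2=N\qquad\text{if }\eta\le(W/N)^2.\tag{23}$$

A net argument makes these bounds simultaneous in $z$ and $w$.

### B. Below the Thouless Energy

We show that the conductance is at least $g$. Put $p^b_{ij}=\langle\psi_i,P_b\psi_j\rangle$ and

$$A_{ij}=\frac1{3W}\sum_{b\sim c}p^b_{ii}p^c_{jj},\qquad B_{ij}=\frac1{3W}\sum_{b\sim c}p^b_{ij}p^c_{ji},\qquad D_{ij}=\frac1{3W}\sum_x|\psi_i(x)\psi_j(x)|^2.$$

For $\beta=2$ we have $C=A$ and $\Gamma=B$. For $\beta=1$ we have $C=A+B-D$ and $\Gamma=2B-D$.

Write $p^b_{ij}=\delta_{ij}W/N+q^b_{ij}$. The spectral theorem gives

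$$|q^b_{ij}|^2\le\eta^2\operatorname{tr}\big[\operatorname{Im}G(\lambda_i+\mathrm i\eta)\mathring P_b\operatorname{Im}G(\lambda_j+\mathrm i\eta)\mathring P_b\big].$$

Thus (23) at $\eta=N^{-1+\xi}$ yields $q^b_{ij}\prec N^{-1/2}$ for bulk eigenvalues. Since $\sum_bq^b_{ij}=0$, the terms linear in $q$ cancel in $A$ and $B$. Also, (21) gives $\|\psi_i\|_\infty^2\prec1/N$, and $g\le W$. Therefore

$$|A_{ij}-1/N|+|B_{ij}-\delta_{ij}/N|+D_{ij}\prec W^{-2}=(Ng)^{-1}.\tag{24}$$

This proves (6). The cancellation of the linear terms is what produces $1/g$ rather than $1/\sqrt g$.

Next, $(\ell\eta)^{-1}\le(N\eta)^{-1}+1/g$. Both $N^{-1}\operatorname{tr}G$ and $\sum_jA_{ij}/(\lambda_j-z)$ are convex combinations of the quantities $W^{-1}\operatorname{tr}GP_b$, which (21) controls. It remains to show, for bulk $\lambda_i$ and $z$ with $\eta\ge1/N$, that

$$\sum_j\frac{|B_{ij}|+D_{ij}}{|\lambda_j-z|}\prec\frac1{N\eta}+\frac1g.\tag{25}$$

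For $|\lambda_j|\le2-\kappa/2$, use (24) and $N^{-1}\sum_j|\lambda_j-z|^{-1}\prec1$. The latter follows from (21) by dyadic summation. For the other $j$ the denominator is at least $\kappa/2$, while

$$\sum_j|B_{ij}|\le\frac1W\sum_{b,j}|p^b_{ij}|^2=\frac1W,\qquad\sum_jD_{ij}=\frac1{3W}.$$

This proves (25) and hence (7). Theorem 1 now gives the upper bound in (20).

### C. Above the Thouless Energy

We may assume $n\ge N^\epsilon g$. Return to the original labels and put $k_0=k+\lfloor n/2\rfloor$. The test is the event

$$\mathcal E=\big\{|x_j-x_{k_0}-(j-k_0)|\le\varphi\ \text{ for all }k\le j\le k+n\big\}.$$

It depends only on $\mathbf s$. By (9) with $g=N$, it is overwhelming for the GOE and GUE. We show that it is unlikely for the band matrix.

Put $\eta=\sqrt{ng}/N$, $z=\lambda_{k_0}+\mathrm i\eta$, $p(\lambda)=\eta^2/((\lambda-\lambda_{k_0})^2+\eta^2)$, and

$$Z=\eta\operatorname{Im}\big(\operatorname{tr}G(z)-Nm(z)\big)=\sum_jp(\lambda_j)-N\int p\rho .$$

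Split $p=\chi p+(1-\chi)p$, with $\chi$ as in Lemma 1 and $R$ a small constant times $n/N$. The function $\chi p$ has bounded variation, so on $\mathcal E\cap\Omega$ it contributes $O(\varphi)$ to $Z$. By (11), the rest contributes $\lesssim N(R/g)(\eta/R)^2=O(1)$. Thus $|Z|\le r$ on $\mathcal E\cap\Omega$, for a deterministic $r$ with $1\le r\lesssim1$.

**Lemma 5** (Appendix F). *There are real random variables $\mathcal R$ and $\mathcal V$, polynomially bounded in $N$, such that*

$$\mathbb E\big[(Z-\mathcal R)\phi(Z)\big]=\mathbb E\big[\mathcal V\phi'(Z)\big]\tag{26}$$

*for every real $C^1$ function $\phi$. On an overwhelming event, $\mathcal R\lesssim1$ and $\mathcal V\asymp(n/g)^{1/4}$.*

Taking $\phi(Z)=Z$ gives $\mathbb EZ^2\lesssim(n/g)^{1/4}$. Taking $\phi(Z)=\tanh(Z/r)$ then gives

$$r^{-1}(n/g)^{1/4}\,\mathbb P(|Z|\le r)\lesssim1+\mathbb E|Z|\lesssim(n/g)^{1/8}.$$

Hence $\mathbb P(\mathcal E)\lesssim(g/n)^{1/8}$, which proves the lower bound in (20). ∎

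## IV. CONCLUSION

The CS ground state describes the bulk spacings of a centred Gaussian ensemble with $\mathbb EH^2=1$ as far as the conditions (6) and (7) allow. No invariant Gaussian component is needed. For the block band matrices (19) with $W\ge N^{1/2+\delta}$, this range is $W^2/N$ levels up to factors $N^\epsilon$, and Theorem 2 shows that it is no longer. In this sense the single ratio $n/g$ decides whether the spectrum is of Wigner–Dyson type.

The exponents $1/144$ and $1/8$ have not been optimized. We have not determined the limit of the distance for $n\asymp g$, where the modified level interaction of [7] is expected to appear. Non-Gaussian entries and nonzero means are not covered.

## APPENDIX A: PROOF OF LEMMA 1

Let $I$ be a bulk interval with $|I|\ge1/N$. Smooth its indicator on the scale $1/N$ and apply the Helffer–Sjöstrand formula as in [22], with the imaginary part cut off at $\min(|I|,1)$. With (7) this gives

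$$\#\{j:\lambda_j\in I\}-N\int_I\rho\;\prec\;1+N|I|/g.$$

Macroscopic intervals place the central levels in the bulk. Intervals with endpoints at $\lambda_i,\lambda_j$, enlarged to length $1/N$ if necessary, give (9).

For either measure $\nu$ and $1/N\le r\le1$, the imaginary part of (7) gives $\nu([\lambda_i-r,\lambda_i+r])\lesssim r$. Since $\nu$ has mass one, dyadic summation proves (10).

For (11), put $\tilde\chi(t+\mathrm iy)=(\chi(t)+\mathrm iy\chi'(t))\chi_1(y)$, where $\chi_1=1$ for $|y|\le cR$ and $\chi_1=0$ for $|y|\ge2cR$. We may take $c\le1/2$. Then $\bar\partial\tilde\chi=O(|y|/R^2)$, with support in $cR\le|w-\lambda_i|\le C'R$. The Cauchy–Pompeiu formula gives

$$(1-\chi(\lambda))\,p(\lambda)=-\frac1\pi\int\frac{p(w)\,\bar\partial\tilde\chi(w)}{\lambda-w}\,d^2w.$$

Integrate against $\nu-\rho$ and use (7). ∎

## APPENDIX B: PROOF OF LEMMA 2

Write $u=u_j$, $Q=(u+\tau)^{-3/2}$ and $h(u)=uQ$. Then $-Q/2\le h'\le Q$ and $h\le Q^{1/3}$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\chi_i=\chi(N(\lambda_i-\lambda_j))$ and use (5) with

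$$F_i=1\{i>j\}\,\chi_i\,h(u).$$

This choice is admissible. For $u>0$ the matrix $X$ is locally Lipschitz, with a polynomial bound because $h(u)/u\le\tau^{-3/2}$, and $X\to0$ as $u\to0$. The integrand of (5) is at most $N^C(1+\|H\|)$, so the complement of $\Omega$ is negligible.

On $\Omega$ only $O(\varphi)$ indices $i>j$ have $N(\lambda_i-\lambda_j)\le2$. By (6), differentiating $h$ gives

$$Nh'\sum_{i>j}\chi_i(\Gamma_{i,j+1}-\Gamma_{ij})=h'\big(\tfrac2\beta\chi(u)+o(1)\big)\ge-\big(\chi(u)+o(1)\big)Q.$$

Differentiating the $\chi_i$ gives a term $\lesssim h$. The force terms are

$$h\Big[\sum_{i>j\ge l}\frac{2C_{il}\chi_i}{\lambda_i-\lambda_l}+\sum_{i,l>j,\ i\ne l}C_{il}\frac{\chi_i-\chi_l}{\lambda_i-\lambda_l}-\sum_{i>j}\chi_i\lambda_i\Big].$$

The first sum has nonnegative terms, and the pair $(i,l)=(j+1,j)$ contributes $(2+o(1))\chi(u)Q$. The other two sums are $\lesssim1$ by (10).

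Since $Q\le1$ whenever $\chi(u)<1$, the integrand is at least $Q/2-1-\varphi^CQ^{1/3}$. Its expectation is zero, so $\mathbb EQ\lesssim1+(\mathbb EQ)^{1/3}$. This implies (12). ∎

## APPENDIX C: PROOF OF LEMMA 3

Let $\Gamma_\Lambda=(\Gamma_{ij})_{i,j\in\Lambda}$. Let $\zeta_3$ be a smooth cutoff, equal to $1$ if $\|N\Gamma_\Lambda-\frac2\beta I\|_{\rm HS}\le\frac14$ and to $0$ if this norm exceeds $\frac12$. On $\Omega$ the norm is at most $\varphi L/g$, so $\mathbb E(1-\zeta\zeta_3)\le N^{-2}$.

Let $\phi$ be a smooth function of $(x_j)_{j\in\Lambda}$, bounded together with its gradient. For $j\in\Lambda$, use (5) with

$$F_i=\zeta\zeta_3\,\frac{(\Gamma_\Lambda^{-1})_{ji}}{N\rho(\lambda_j)}\,\phi\qquad(i\in\Lambda).$$

The terms in which $\phi$ is differentiated sum to $\zeta\zeta_3\,\partial\phi/\partial x_j$. On the support of the cutoffs, $\|\Gamma_\Lambda^{-1}\|\le2N$ and the projections $\psi_i\psi_i^*$ have derivatives $O(N/\tau)$. Moreover $\Gamma_{ij}$ is a bilinear form in these projections, with bounded coefficients. All remaining terms are therefore at most $N^C\|\phi\|_\infty$.

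For a function of $\mathbf s$ we have $\partial/\partial s_l=\sum_{j\ge l}\partial/\partial x_j$. Hence the law of $\mathbf s$ weighted by $\zeta\zeta_3$ has distributional derivatives of total variation at most $N^{C+1}$. Translating this measure by $y$ changes it by at most $N^{C+2}|y|$. Average over Gaussian $y$ and take $A_0$ large. ∎

## APPENDIX D: PROOF OF THE PROPOSITION

Write $\Phi_t=e^{t\mathcal L}\Phi$, $h(t)=\nabla\Phi_t$ and $M(t)=\min(N^A,\sqrt{L/t})$. Shift invariance gives $\sum_ih_i=0$. We shall use

$$\int_0^tM(s)\,ds\le2\sqrt{Lt},\qquad\int_0^T(Ls)^{-1/2}M(s)\,ds\lesssim1.\tag{D1}$$

**1. The flow.** For $\beta\ge1$, the diffusion $\theta(t)$ generated by (13) never reaches the boundary [23]. Its derivative $J(t)=\partial\theta(t)/\partial\theta(0)$ solves $\dot J=\mathcal BJ$, where

$$(\mathcal Bv)_i=\sum_{j\ne i}b_{ij}(v_j-v_i),\qquad b_{ij}=\Big(2L\sin^2\frac{\theta_i-\theta_j}2\Big)^{-1}.$$

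Thus $J$ is doubly stochastic, and

$$h(t+s,\theta)=\mathbb E\big[J(t)^{\mathsf T}h(s,\theta(t))\big].\tag{D2}$$

Since $b_{ij}\ge1/(2L)$, we get $\|h(t)\|_2\le e^{-t/2}N^A$. Therefore $\Phi_T=\langle\Phi\rangle+O(1/N)$.

The difference of two solutions driven by the same noise solves an equation of the same form as $J$. The flow is therefore a contraction in $\ell^\infty$.

In the circular ensemble, the number of points in an arc differs from its mean by more than $r$ with probability at most $L^Ce^{-r}$. For $\beta=2$ this holds because the count is a sum of independent Bernoulli variables [24], with variance $O(\log L)$ [25]. The exponential moment bound passes to $\beta=1$ because alternate points of two superposed independent COEs form a CUE [25]. So a stationary solution, started with centre of mass zero, is rigid with overwhelming probability at each $t\le T$. By contraction, the same holds for any solution started at a rigid configuration.

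Below, the starting point is rigid. Contributions from non-rigid configurations have polynomial bounds that are integrable in time, and are negligible.

**2. Hessian bound.** Let $\mathcal M$ be $SU(L)$ if $\beta=2$, and the set of symmetric matrices in $SU(L)$ if $\beta=1$. With the metric $\operatorname{tr}dY\,dY^*$, this is a compact symmetric space of nonnegative curvature. The eigenphases of each element have a unique representative with $\theta_{-K}\le\dots\le\theta_K\le\theta_{-K}+2\pi$ and $\sum\theta_j=0$.

Shift-invariant functions of the *labelled* configuration are therefore radial functions on $\mathcal M$, and on them $\mathcal L=\frac2{\beta L}\Delta$. The Hessian of a radial function has the block $(\partial_i\partial_j\Phi_t)$ and the eigenvalues $\frac12\cot\frac{\theta_i-\theta_j}2\,(h_i-h_j)$ in the angular directions.

Nonnegative Ricci curvature gives $|\nabla e^{s\Delta}F|^2\le(2s)^{-1}e^{s\Delta}F^2$ [26]. With step 1, this shows $\|h(t)\|_2\le M(t)$.

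Let $X_\mu$ be the Killing fields of an orthonormal basis of the Lie algebra of the isometry group, normalized so that $\sum_\mu(X_\mu F)^2=|\nabla F|^2$. They commute with $\Delta$. Also $\|\mathrm{Hess}\,F\|_{\rm HS}^2\le\sum_\mu|\nabla X_\mu F|^2$. Indeed, at a given point the basis can be adapted to the Cartan decomposition, and the fields that do not vanish there are orthonormal with zero covariant derivative.

Apply the gradient inequality to each $X_\mu\Phi_{t/2}$ and sum over $\mu$. At every configuration we obtain

$$\sum_{i,j}(\partial_i\partial_j\Phi_t)^2+\sum_{i\ne j}\cot^2\frac{\theta_i-\theta_j}2\,(h_i-h_j)^2\le C\,\frac Lt\,M(t)^2.\tag{D3}$$

The square root of this bound is integrable at $t=0$. Hence $U$ is $C^2$ and $\mathcal LU=\Phi_T-\Phi$. Together with (D1) and the Cauchy–Schwarz inequality, this proves (14).

**3. Spreading.** Let $v(t)$ be column $i$ of $J(t)$, a probability vector. Partition the indices into consecutive groups of sizes between $r$ and $2r$. At a rigid configuration, $b_{jl}\ge cL/(\varphi r)^2$ within a group. Separating each group's mean from its fluctuation gives

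$$\|v\|_2^2\le\frac1r+\frac{C\varphi^2r}L\sum_{j\ne l}b_{jl}(v_j-v_l)^2=\frac1r-\frac{C\varphi^2r}L\,\frac d{dt}\|v\|_2^2.$$

The norm never increases. By Markov's inequality, with overwhelming probability the configuration is rigid for at least half of $[0,t]$. Take $r=\lfloor Lt/\varphi^3\rfloor$, the case $r=0$ being trivial. Then

$$\mathbb E\|v(t)\|_2^2\lesssim(Lt)^{-1}\qquad(0<t\le T).\tag{D4}$$

By (D2), $h_i(t)\lesssim(Lt)^{-1/2}M(t)$. By (D1), $\int_0^T|h_i(t)|\,dt\lesssim1$.

**4. Short times.** For a smooth periodic function $w$, write $w_j=w(\theta_j)$. A direct computation gives

$$\mathcal Lw_j+(\mathcal Bw)_j=\frac2{\beta L}w''(\theta_j)+\frac1L\sum_{l\ne j}\frac{w_l-w_j-w'(\theta_j)\sin(\theta_l-\theta_j)}{2\sin^2\frac{\theta_l-\theta_j}2}=:(\mathcal Aw)_j.\tag{D5}$$

Choose $w\ge0$ vanishing on $[-2a,2a]$, with $w(\theta)\ge c|\theta|$ for $3a\le|\theta|\le\pi$, $|w'|\le C$ and $|w''|\le C/a$. The summands in (D5) are at most $C\min(a^{-1},|\theta_l-\theta_j|^{-1})$, distances being taken on the circle. Hence $\mathcal Aw\lesssim1$ at rigid configurations.

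We have $\partial_th=(\mathcal L+\mathcal B)h$. Apply Itô's formula to $\sum_jJ_{ji}(u)\,w(\theta_j(u))\,h_j(t-u,\theta(u))$ for $0\le u<t$. Its limit at $u=t$ vanishes when $\theta(t)$ is rigid, by the choice of $w$. Up to a negligible error,

$$w_ih_i(t)=-\int_0^t\mathbb E\big[J(t-s)^{\mathsf T}R(s,\theta(t-s))\big]_i\,ds,\tag{D6}$$

where

$$R_j=(\mathcal Aw)_jh_j+\frac4{\beta L}w'(\theta_j)\,\partial_jh_j+\sum_{l\ne j}b_{jl}(w_l-w_j)(h_l-h_j).$$

Let $s\le t_0:=2a^{1/4}$ and let the configuration be rigid. In the last sum, $|b_{jl}(w_l-w_j)|\le C/(L|\theta_l-\theta_j|)$. Split this sum at distance $s+1/L$.

- The far part has $\ell^2$ norm $\lesssim\|h\|_2$, by Schur's test.
- The near part has $\lesssim Ls+1$ terms for each $j$. By the Cauchy–Schwarz inequality and (D3), its norm is $\lesssim L^{-1}(Ls+1)^{1/2}(L/s)^{1/2}M(s)$.

The first two terms of $R$ are bounded by $\mathcal Aw\lesssim1$ and (D3). Altogether,

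$$\|R(s)\|_2\lesssim\big(1+(Ls)^{-1/2}\big)M(s),\qquad\int_0^t\sup_{\rm rigid}\|R(s)\|_2\,ds\lesssim\sqrt{Lt}+1.$$

Insert this in (D6), first using that $J$ is an $\ell^2$ contraction and then using (D4). This gives

$$\|wh(a)\|_2\lesssim\sqrt{La},\qquad w_i\int_0^{t_0}|h_i(t)|\,dt\lesssim\sqrt{t_0/L}\,\big(\sqrt{Lt_0}+1\big)\lesssim t_0.\tag{D7}$$

**5. Long times.** We claim that

$$h_i(t+a)\lesssim\sqrt a\;t^{-2}\qquad(0<t\le T).\tag{D8}$$

Let $v$ be as in step 3, and put $y=h(a,\theta(t))$. For $|q|\le K$ define $\hat v_q=\sum_jv_je^{\mathrm iq\gamma_j}$ and $\hat y_q=L^{-1}\sum_jy_je^{-\mathrm iq\gamma_j}$. By (D2), $h_i(t+a)=\mathbb E\sum_q\hat v_q\hat y_q$.

Suppose $\theta(t)$ is rigid. Using $\sum_jy_j=0$, $|\gamma_j|\le C(a+w_j)$ and (D7), we get

$$|\hat y_q|\le C|q|L^{-1/2}\big(a\|y\|_2+\|wy\|_2\big)\lesssim|q|\sqrt a.$$

Parseval's identity, rigidity and (D3) also give

$$\sum_q|q|\,|\hat y_q|^2\le\frac C{L^2}\sum_{j\ne l}\frac{(y_j-y_l)^2}{\sin^2\frac{\gamma_j-\gamma_l}2}\lesssim a^{-2}.$$

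By (D4), $\mathbb E\sum_q|\hat v_q|^2\lesssim1/t$. The modes $|q|>L^{1/6}$ therefore contribute $\lesssim t^{-1/2}L^{-1/12}a^{-1}\le t^{-1/2}\sqrt a$.

For $|q|\le L^{1/6}$, apply (D5) to $e^{\mathrm iq\theta}$. The summand is $e^{\mathrm iq\theta_j}$ times

$$\frac{e^{\mathrm iqu}-1-\mathrm iq\sin u}{2\sin^2(u/2)},\qquad u=\theta_l-\theta_j.$$

This is a trigonometric polynomial of size $O(q^2)$, with mean $-|q|$ and derivative $O(|q|^3)$. At rigid configurations, therefore,

$$(\mathcal Ae^{\mathrm iq\theta})_j=-|q|e^{\mathrm iq\theta_j}+O(\varphi|q|^3/L).$$

By Itô's formula, $Y_q=\sum_jv_je^{\mathrm iq\theta_j}$ has drift $-|q|Y_q+O(\varphi|q|^3/L)$. Its martingale part has quadratic variation $O(q^2/L)$ per unit time. Since $\hat v_q-Y_q\lesssim|q|/L$, we obtain

$$\mathbb E|\hat v_q|\lesssim e^{-|q|t}+|q|L^{-1/2}.$$

These modes contribute

$$\lesssim\sqrt a\sum_{|q|\le L^{1/6}}|q|\big(e^{-|q|t}+|q|L^{-1/2}\big)\lesssim\sqrt a\,(t^{-2}+1).$$

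As $t\le\log^2N$, this proves (D8).

Integrating (D8) gives $\int_{t_0}^T|h_i|\,dt\lesssim a^{1/4}$. Combine this with (D7) when $|\gamma_i|\ge4a$, and use the bound of step 3 for every $i$. This proves (15). ∎

## APPENDIX E: PROOF OF LEMMA 4

Put $y_j=x_j-x_i$ and $q(y)=-\frac{2\pi\rho(\lambda_i)}{L'}\cot\frac{\pi y}{L'}$. Then

$$e_i/\omega(\lambda_i)=f_i-\sum_{j\in\Lambda\setminus\{i\}}q(y_j).$$

Write $\Xi=1+u_{i-1}^{-1}+u_i^{-1}$. By (9) and (10), both terms on the right are $\lesssim\Xi$. This settles the case $d_i\le\varphi^2$.

Otherwise, let $\chi(y)$ be a smooth even bump, equal to $1$ for $|y|\le d_i/4$ and to $0$ for $|y|\ge d_i/2$. By (9), only levels of $\Lambda$ lie in its support. Moreover $|y_j|\le L'-d_i$ for $j\in\Lambda$, so extending $\chi$ periodically does not change its values at these points.

*Far part of the circular force.* The $L'$-periodic function $(1-\chi)q$ is odd and has variation $O(1/d_i)$. By (9), every arc of the circle of length $L'$ contains a number of points $y_j$ equal to its length up to $O(\varphi)$. Hence $\sum_j(1-\chi(y_j))q(y_j)\lesssim1/d_i$.

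*Far part of $f_i$.* Let $\lambda(y)$ be the energy with unfolded position $x_i+y$, and put

$$r(y)=\frac2{N(\lambda_i-\lambda(y))}-q(y).$$

The poles at $y=0$ cancel. For $|y|\le d_i/2$ we have $r=O(1/L)$ and $r'=O(1/L^2)$.

Apply (11) with $p(\lambda)=2/(\lambda_i-\lambda)$ and $R=d_i/N$. Use also the identity $\lambda_i=2\,\mathrm{P.V.}\!\int\rho(\lambda)(\lambda_i-\lambda)^{-1}d\lambda$ and the oddness of $\chi q$. This gives

$$2\sum_{j\ne i}\frac{(1-\chi(y_j))\,C_{ij}}{\lambda_i-\lambda_j}-\lambda_i+\int\chi r\,dy\;\lesssim\;\frac1{d_i}.$$

*Near parts.* The difference of the near parts of the two forces is

$$\sum_{j\ne i}\chi(y_j)\,r(y_j)+2\sum_{j\ne i}\chi(y_j)\frac{C_{ij}-1/N}{\lambda_i-\lambda_j}.$$

By (9), the first sum is $\int\chi r\,dy+O(\varphi/L)$. By (6) and (10), the second is $\lesssim\Xi/g$.

The two integrals cancel, and $d_i\le L\le g$. This proves (17). ∎

## APPENDIX F: PROOF OF LEMMA 5

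This is a loop-equation argument, as in [27], with the energy attached to the level $\lambda_{k_0}$. Here $(W/N)^2\le\eta\le N^{-\epsilon/2}$, and

$$(\ell\eta)^2=W^2\eta,\qquad\eta N/W\le1,\qquad N/\ell=(n/g)^{1/4}.$$

Put $Y=\operatorname{tr}G(z)-Nm$ and $\varsigma=z+2m$, where $m=m(z)$. Then $|\varsigma|\ge\eta$ always, and $|\varsigma|\asymp1$ in the bulk. Apply (3) to $X=\eta\,\phi(Z)\,G(z)/\varsigma$, using $\partial_{\tilde H}z=V_{k_0k_0}$. We get $\mathbb E[\phi(Z)I_1]=\mathbb E[\phi'(Z)I_2]$, where

$$I_1=\frac\eta\varsigma\Big(N+z\operatorname{tr}G+\tilde{\mathbb E}\operatorname{tr}\tilde HG\tilde HG\Big)-\eta\sum_j\Gamma_{k_0j}\,\partial_z\frac1{\varsigma(\lambda_j-z)},$$

$$I_2=-\frac{\eta^2}\varsigma\,\tilde{\mathbb E}\big[\operatorname{tr}(\tilde HG)\operatorname{Im}\operatorname{tr}(\tilde HG^2)\big]+\frac{\eta^2}\varsigma\operatorname{Im}(\partial_zY)\sum_j\frac{\Gamma_{k_0j}}{\lambda_j-z}.$$

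Set $\mathcal R=Z-\operatorname{Im}I_1$ and $\mathcal V=\operatorname{Im}I_2$. These are polynomially bounded and satisfy (26).

By (25), $\sum_j|\Gamma_{k_0j}|/|\lambda_j-z|\prec1/g$. By (21) and Cauchy's formula, $\eta^2\partial_zY\prec N/\ell$. So the last term of $I_1$ is $\prec1/g$, and the last term of $I_2$ is $\prec(n/g)^{1/4}/g$.

The eigenvalues of $\mathsf S$ are $\sigma_q=\frac13(1+2\cos(2\pi qW/N))\in[-\frac13,1]$, with $q$ taken modulo $N/W$. Define

$$\Theta(z,w)=\sum_q\frac{m(z)m(w)\sigma_q}{1-m(z)m(w)\sigma_q}.$$

By (22),

$$\sum_{x,y}S_{xy}G_{xy}(z)G_{yx}(w)-\Theta(z,w)\prec\frac N{(\ell\eta)^2}=\frac1{g\eta}.\tag{F1}$$

In the bulk $|1-m^2\sigma_q|\ge c$, so $\Theta(z,z)$ and $\partial_w\Theta(z,w)|_{w=z}$ are $O(N/W)$.

*The term $I_1$.* We have

$$N+z\operatorname{tr}G+\sum_{x,y}S_{xy}G_{xx}G_{yy}=\varsigma Y+\sum_{x,y}S_{xy}(G_{xx}-m)(G_{yy}-m).$$

The last sum is $\prec1/(g\eta)$ by (21). For $\beta=1$, the quantity $\tilde{\mathbb E}\operatorname{tr}\tilde HG\tilde HG$ also contains $\sum S_{xy}G_{xy}^2-\frac1{3W}\sum G_{xx}^2$. By (21) and (F1), this is $\prec N/W+1/(g\eta)$. Hence $I_1-\eta Y\prec1$, and so $\mathcal R\prec1$.

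*The term $I_2$.* In both symmetry classes, (21) and (F1) give

$$\tilde{\mathbb E}\big[\operatorname{tr}\tilde HG(z)\operatorname{tr}\tilde HG(w)\big]-\tfrac2\beta\Theta(z,w)\prec\frac1{g\eta}+\frac NW.$$

Differentiate in $w$ at $w=z$ and at $w=\bar z$, by Cauchy's formula on circles of radius $\eta/2$. After multiplication by $\eta^2$, the errors and the contribution of $w=z$ are $\prec1$. Since $m'=-m/\varsigma$, the contribution of $w=\bar z$ to $\mathcal V$ is

$$\frac{\eta^2|m|^2}{\beta|\varsigma|^2}\sum_q\frac{\sigma_q}{(1-|m|^2\sigma_q)^2}.$$

For $|q|\le N/(2W)$ we have $1-|m|^2\sigma_q\asymp\eta+(qW/N)^2$. The terms with $\sigma_q<\frac12$ contribute $o(1)$. The remaining ones contribute an amount comparable to $N\sqrt\eta/W=(n/g)^{1/4}$. Since $n/g\ge N^\epsilon$, this dominates all the errors. ∎
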